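\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp threshold for the absolute regularity of L\'evy-driven CARMA and mixed moving average fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mixing properties of mixed moving average fields on $\R^m$, $m\geq2$, observed on a lattice of mesh $\Delta$. The L\'evy basis has a finite mean, and the kernel is exponentially decaying, Lipschitz, analytic away from the origin and non-degenerate. Let $\lambda$ be the jump intensity and $r$ the number of continuous parameters carried by a jump. If $r\lambda\Delta^m>1$ and the kernel satisfies an observability condition, the absolute regularity coefficients $\beta_{\infty,v}(h)$ decay at a stretched exponential rate. This covers every basis of infinite activity, without any regularity of the L\'evy measure. If $r\lambda\Delta^m<1$, the basis has no Gaussian part, and the L\'evy measure is atomic or has a lower semicontinuous density, then $\beta_{\infty,1}(h)=1$ for every $h$. We verify all kernel conditions for isotropic CARMA kernels, Mat\'ern kernels of order at least $1/2$ and Gaussian kernels. For instance, an isotropic CARMA field driven by compound Poisson noise with a continuous jump density and finite mean changes its behavior at $(m+1)\lambda\Delta^m=1$.
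\end{abstract}

\noindent{\it MSC 2020: primary 60G60, 60G10, 60G57; secondary 60F05, 62M40.}\\[4pt]
{\it Keywords: absolute regularity, strong mixing, mixed moving average fields, CARMA fields, Mat\'ern fields, information dimension.}

\section{Introduction}

Non-Gaussian spatial data are often modeled by smoothing a L\'evy noise with a deterministic kernel. If the kernel may depend on a random parameter, this leads to the mixed moving average fields (MMAF)
\begin{equation}\label{eq:mmaf}
X_t=\int_S\int_{\R^m}f(A,t-s)\,\Lambda(dA,ds),\qquad t\in\R^m,
\end{equation}
where $\Lambda$ is a L\'evy basis. Familiar examples are the isotropic CARMA fields \cite{BM}, the Mat\'ern fields driven by non-Gaussian noise \cite{Bolin} and the process convolutions with Gaussian kernel \cite{Hig}.

Much of the asymptotic theory for random fields assumes that a finite sample is nearly independent of all observations far away from it, in the sense of strong mixing or of the stronger absolute regularity, see \cite{Bolt,Ded,Dou}. Such conditions pass to every measurable function of finitely many observations. They are known for Gaussian fields under spectral conditions, and for discrete linear fields under smoothness and invertibility conditions \cite{Dou}. On the real line, causal CARMA processes have a Markov representation, and under a moment condition they are absolutely regular whatever the intensity of the jumps \cite{Mas,MS}. For MMAF, mixing in the sense of ergodic theory is shown in \cite{PV}. Curato, Stelzer and Str\"oh \cite{CSS} point out that nothing is known about the strong mixing of MMAF with a general L\'evy basis. Recalling the non-mixing autoregression of Andrews \cite{And}, they develop a theory based on $\theta$-lex and $\eta$-weak dependence instead, and they show that CARMA fields are $\eta$-weakly dependent. This leaves open whether these models satisfy the classical mixing conditions.

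We determine when absolute regularity holds for a class of exponentially decaying kernels that are analytic away from the origin, in every dimension $m\geq2$, apart from one critical intensity and some types of L\'evy basis listed in Remark~\ref{rem:open}. The answer is a count of parameters. A jump of $\Lambda$ has $m$ position coordinates and, say, $d$ coordinates of $A$. Its size counts as one more parameter if the L\'evy measure has a lower semicontinuous density. Call the total $r$. If jumps have intensity $\lambda$ and we observe $X$ on $\Delta\Z^m$, there are $r\lambda\Delta^m$ parameters per observation. In signal processing, $r\lambda$ is known as the rate of innovation \cite{VMB}.

If $r\lambda\Delta^m>1$ and the kernel satisfies an observability condition, we show that the sampled field is absolutely regular with a stretched exponential rate (Theorem~\ref{thm:above}). The noise need not be smooth: a Poisson basis with jumps of size one is allowed, and so is any basis of infinite activity with finite mean. If $r\lambda\Delta^m<1$ and the basis is compound Poisson, with atomic jumps or a lower semicontinuous jump density, absolute regularity fails in the strongest way. The variable $X_0$ has a density, but its conditional law given the observations outside a cube is singular, however large the cube (Theorem~\ref{thm:below}). We verify the kernel conditions for isotropic CARMA, Mat\'ern and Gaussian kernels (Proposition~\ref{prop:examples}). Thus, in contrast to CARMA processes, a compound Poisson CARMA field with such jumps is absolutely regular on coarse lattices and not on fine ones.

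The dimension enters through the connectedness of $\R^m\setminus\Z^m$, which lets us move a jump analytically from any position to any other. We combine this with several known ideas. The generic rank of the linearized field is found by \AA dlandsvik's argument for secant varieties \cite{Adl}, which Blomenhofer and Casarotti \cite{BC} applied to varieties invariant under an irreducible group representation. We turn the rank into estimates of singular values by Cartan's lemma, as is done for random Schr\"odinger operators \cite{Bou}. Above the threshold we construct local right inverses and integrate by parts in the parameters of the jumps, in the spirit of \cite{DLS}. Below the threshold we compute R\'enyi's information dimension \cite{Ren,GK}.

The paper is organized in two further sections. Section~\ref{sec2} gives the assumptions, the two main theorems, the examples and a central limit theorem. Section~\ref{sec3} contains the proofs.

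\section{Mixing properties of mixed moving average fields}\label{sec2}

\subsection{Notations}

We write $|\cdot|$ for the $\ell^1$-norm on $\R^m$, $\norm{\cdot}$ for the Euclidean norm or its operator norm, and $\norm{\cdot}_\infty$ for the maximum norm. Distances between points and subsets of $\Z^m$ refer to $|\cdot|$ unless stated otherwise. The pairing of two sequences is $\langle y,v\rangle=\sum_ny_nv_n$. The positive constants $c,C$ may change from line to line.

For a field $(X_n)_{n\in\Z^m}$ and $\Gamma,\Gamma'\subset\Z^m$, let $\beta(\Gamma,\Gamma')\in[0,1]$ be the total variation distance between the law of $(X_\Gamma,X_{\Gamma'})$ and the product of its two marginals. For $v\in\N$ put
$$
\beta_{\infty,v}(h)=\sup\{\beta(\Gamma,\Gamma'):\ \#\Gamma\leq v,\ \norm{n-n'}_\infty\geq h\text{ for all }n\in\Gamma,\ n'\in\Gamma'\}.
$$
This coefficient dominates the strong mixing coefficient $\alpha_{\infty,v}(h)$ used in \cite{Bolt,CSS,Ded}. Some restriction on $\Gamma$ is unavoidable when $m\geq2$, see \cite{Bra}.

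\subsection{The MMAF framework}

Throughout, $m\geq2$ and $\Lambda$ is a real L\'evy basis on $S\times\R^m$ with characteristic quadruplet $(\gamma,\Sigma,\nu,\pi)$, as in \cite[Section 3.1]{CSS}. Its jumps $(x,A,s)$ form a Poisson process with intensity $\nu(dx)\pi(dA)ds$. We put $\lambda=\nu(\R)\in(0,\infty]$ and assume the following.
\begin{itemize}
\item[(L)] $S$ is a bounded open box in $\R^d$, $\pi$ has a lower semicontinuous density, and $\int_{|x|>1}|x|\nu(dx)<\infty$. We allow $d=0$, in which case $S$ is a point and \eqref{eq:mmaf} is a moving average.
\end{itemize}
Define
$$
r=\begin{cases}d+m+1&\text{if $\nu$ has a lower semicontinuous density on }\R\setminus\{0\},\\ d+m&\text{otherwise.}\end{cases}
$$
Fix $\Delta>0$. All mixing coefficients refer to the sampled field $(X_{\Delta n})_{n\in\Z^m}$. The trace left on the lattice by a unit jump is
$$
g(z)=\big(f(A,\Delta(n-s))\big)_{n\in\Z^m},\qquad z=(A,s)\in\cZ:=S\times(\R^m\setminus\Z^m).
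$$
We use the following conditions, for some $\kappa>0$. They remain true if $\kappa$ is decreased.
\begin{itemize}
\item[(K1)] $|g(z)_n|\leq Ce^{-4\kappa|n-s|}$, and $|g(z)_n-g(z')_n|\leq Ce^{-4\kappa|n-s|}\norm{z-z'}$ if $\norm{z-z'}\leq1$.
\item[(K2)] $g$ is a real analytic map from $\cZ$ into the Banach space of sequences with norm $\sup_ne^{4\kappa|n|}|v_n|$.
\item[(K3)] At some $z\in\cZ$, the sequences $g(z),\partial_1g(z),\dots,\partial_{d+m}g(z)$ are linearly independent.
\item[(K4)] There are a compact set $\mathcal U\subset\cZ$ and $K_0\geq1$ such that, for all large $w$, every real sequence with $|y_n|\leq e^{\kappa|n|}$ for all $n$ and $\max_{|n|\leq w}|y_n|\geq e^{-w}$ satisfies
$$\sup_{z\in\mathcal U}\norm{\nabla_z\langle y,g(z)\rangle}\geq\exp(-w^{K_0}).$$
\end{itemize}
Condition (K3) says that no parameter is redundant. The observability condition (K4) says that a linear statistic involving an observation at distance $w$ reacts to the displacement of a jump, although possibly very weakly.

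\subsection{The threshold}

\begin{Theorem}\label{thm:above}
Assume (L), (K1)--(K4) and $r\lambda\Delta^m>1$. Then there are $b,C>0$ such that for all non-empty $\Gamma,\Gamma'\subset\Z^m$
\begin{equation}\label{eq:main}
\beta(\Gamma,\Gamma')\leq C\sum_{n\in\Z^m}\exp\Big(-\big(\dist(n,\Gamma)+\dist(n,\Gamma')\big)^b\Big).
\end{equation}
In particular, after changing the constants, $\beta_{\infty,v}(h)\leq Cv\exp(-h^b)$ for all $v,h\geq1$.
\end{Theorem}
\begin{proof}See Section~\ref{sec:above}.\end{proof}

\begin{Theorem}\label{thm:below}
Assume (L), (K1)--(K3), $\Sigma=0$ and $r\lambda\Delta^m<1$. Assume also that $\nu$ is purely atomic or has a lower semicontinuous density. Then $X_0$ has an absolutely continuous law, and for every $h\in\N$ its conditional law given $(X_{\Delta n}:\norm n_\infty>h)$ is almost surely singular. Consequently, $\beta_{\infty,1}(h)=1$ for all $h$.
\end{Theorem}
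\begin{proof}See Section~\ref{sec:below}.\end{proof}

Above the threshold, we obtain a central limit theorem without any continuity assumption on the statistic. It applies, for example, to indicators of excursion sets. It also shows that these fields are $\theta$-lex-weakly dependent, a property which \cite{CSS} establishes for MMAF with kernels supported in a cone.

\begin{Corollary}
Under the assumptions of Theorem~\ref{thm:above}, let $F\subset\Z^m$ be finite and $Y_n=G(X_{\Delta(n+j)},j\in F)$, where $G$ is measurable, $E[Y_0]=0$ and $E[|Y_0|^{2+\delta}]<\infty$ for some $\delta>0$. Then $Y$ is $\theta$-lex-weakly dependent with stretched exponentially decaying coefficients. For finite sets $D_k\subset\Z^m$ with $\#D_k\to\infty$ and $\#\partial D_k/\#D_k\to0$,
$$
(\#D_k)^{-1/2}\sum_{n\in D_k}Y_n\xrightarrow{d}N\Big(0,\sum_{n\in\Z^m}E[Y_0Y_n]\Big).
$$
\end{Corollary}
\begin{proof}
The coefficient $\alpha_{\infty,1}(h)$ of $Y$ is at most $\beta_{\infty,\#F}(h-C)$. Apply \cite[Proposition 2.5 and Theorem 2.9]{CSS}. The limiting variance is deterministic because the sampled field is mixing, and hence ergodic \cite{PV}.
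\end{proof}

\subsection{Example: isotropic CARMA, Mat\'ern and Gaussian kernels}

Let $\varphi:[0,\infty)\to\R$ be one of the following functions.
\begin{enumerate}[(a)]
\item A non-zero finite linear combination of terms $u^je^{-au}$ with $j\in\N_0$ and $\operatorname{Re}a>0$. This includes the isotropic CARMA kernels of \cite{BM}.
\item A Mat\'ern function $(au)^pK_p(au)$ with $a>0$ and $p\geq1/2$.
\item A Gaussian function $e^{-au^2}$ with $a>0$.
\end{enumerate}

\begin{Proposition}\label{prop:examples}
For every $m\geq2$ and $\Delta>0$, conditions (K1)--(K4) hold for $f(t)=\varphi(\norm t)$ with $d=0$. They also hold for $f(A,t)=\varphi(A\norm t)$ with $d=1$ and $S=(A_1,A_2)$, $0<A_1<A_2<\infty$.
\end{Proposition}
\begin{proof}See Section~\ref{sec:examples}.\end{proof}

Under (L), the critical values of $\lambda\Delta^m$ for these kernels and a compound Poisson basis are therefore as follows.
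\begin{center}
\begin{tabular}{l|cc}
&atomic jump sizes&continuous jump density\\\hline
fixed range&$1/m$&$1/(m+1)$\\
random range&$1/(m+1)$&$1/(m+2)$
\end{tabular}
\end{center}
If $\lambda=\infty$, as for gamma or normal inverse Gaussian bases, then \eqref{eq:main} holds for every $\Delta$.

\begin{Remark}\label{rem:open}
We do not treat the critical case $r\lambda\Delta^m=1$. Below the threshold, we do not treat bases with a Gaussian part, or L\'evy measures other than those in Theorem~\ref{thm:below}. That theorem concerns absolute regularity, and we do not know whether $\alpha_{\infty,1}(h)$ can still tend to zero. Kernels that jump at the boundary of a cone, such as those of MSTOU processes, do not satisfy our conditions.
\end{Remark}

\section{Proofs}\label{sec3}

Rescaling space replaces $\lambda$ by $\lambda\Delta^m$, so we take $\Delta=1$.

\subsection{Movable jumps and propagation of smallness}

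The \emph{cell} of $z=(A,s)$ is $t=\lfloor s\rfloor\in\Z^m$. Let $T(z)$ be the $\Z^m\times r$ matrix with columns $\partial_1g(z),\dots,\partial_{d+m}g(z)$, together with $g(z)$ if $r=d+m+1$.

A lower semicontinuous density is an increasing limit of step functions. Hence, for any $\lambda'<\lambda$, an independent thinning of the jumps of $\Lambda$ gives a Poisson process of \emph{movable jumps}, with $\Z^m$-periodic intensity and $\lambda'$ points per cell on average, which has the following properties. It is independent of the rest of $\Lambda$, and its sizes $|x|$ are bounded away from $0$ and $\infty$. Each movable jump has a \emph{label}. The label consists of its cell $t$, one of finitely many closed cubes $Q\subset S\times(0,1)^m$, and either the size $x$ (if $r=d+m$) or one of finitely many compact intervals (if $r=d+m+1$). The \emph{parameters} of the jump are $z$ in the first case and $(x,z)$ in the second. Given the labels, the parameters are independent and uniform on the corresponding boxes, with $Q$ translated to the cell $t$. The derivative of $xg(z)$ in these parameters is $T(z)$ times a diagonal matrix that is bounded and has a bounded inverse.

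Let $\cZ_0=S_0\times\{s:\norm{s-n}\geq\varepsilon_0\text{ for all }n\in\Z^m\}$, with $S_0\subset S$ a closed box and $\varepsilon_0$ small. We choose it to contain the cubes $Q$, the set $\mathcal U$ when (K4) is assumed, and the finitely many reference points selected below. As $m\geq2$, points of $\cZ_0$ at distance at most $R+1$, $R\geq1$, are joined in $\cZ_0$ by a path of length at most $C_0R$. By (K2) and periodicity there is $\varepsilon>0$ such that $g$ extends holomorphically to the polydiscs of radius $\varepsilon$ around the points of $\cZ_0$. On these polydiscs, $g(z)_n$ and its derivatives up to order three are bounded by $Ce^{-4\kappa|n-t|}$, where $t$ is the cell of the center. By subdividing, we may assume that the cubes $Q$ have sides at most $\varepsilon/2$ and diameter at most $1$.

We use two classical facts, see \cite{Lev}. First, a bound $\eta\leq1$ on a real interval for a holomorphic function bounded by $1$ on a domain gives a bound $\eta^\theta$, $\theta>0$, on each compact subset (the two-constants theorem). Second, let $\phi$ be holomorphic in the $1$-neighborhood of $[0,1]$, with $|\phi|\leq e^D$, $|\phi(0)|\geq e^{-D}$ and $D\geq1$. Then, for $u\in(0,1)$, $\log|\phi|\geq-CD\log(2/u)$ on $[0,1]$ outside a set of measure $u$ (Cartan's lemma). The next lemma gives a version with many variables. Its last step is the ray argument of \cite{BG}.

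\begin{Lemma}\label{lem:cartan}
Let $R,D\geq1$ and $z^0\in\cZ_0^J$. Let $Q_1,\dots,Q_J$ be lattice translates of label cubes, with $Q_j$ at distance at most $R$ from $z_j^0$. Let $F$ be holomorphic with $|F|\leq e^D$ on the $\varepsilon$-polydiscs around all $z\in\cZ_0^J$ such that $\max_j\norm{z_j-z_j^0}\leq C_0R$. If $|F(z^0)|\geq e^{-D}$ and $\zeta$ is uniform on $\prod_jQ_j$, then
$$
P\big(\log|F(\zeta)|<-e^{CR}D\log(2J/u)\big)\leq u,\qquad0<u<1,
$$
with $C$ independent of $J,R,D,u$ and $F$.
\end{Lemma}
\begin{proof}
Move all $z_j^0$ simultaneously to the centers of the $Q_j$, within $\cZ_0$, in at most $CR$ steps of size at most $\varepsilon/4$. Let $M_i$ be $D$ minus the supremum of $\log|F|$ on the polydisc of radius $\varepsilon/4$ around the $i$-th position. This polydisc lies in the polydisc of radius $\varepsilon/2$ around the next position. Hadamard's three circles theorem, with radii $\varepsilon/4,\varepsilon/2,\varepsilon$, gives $M_{i+1}\leq2M_i$. Since $M_0\leq2D$, there is a point $z^*+a+ia'$ where $\log|F|\geq-e^{CR}D$. Here $z^*$ is the center of $\prod Q_j$, and $a,a'$ are real with $\norm{a+ia'}_\infty\leq\varepsilon/4$.

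The function $F(z^*+\xi_1a+\xi_2a')$ is holomorphic and bounded by $e^D$ for $|\xi_1|,|\xi_2|<2$. A fixed small real square of values $(\xi_1,\xi_2)$ is mapped into $\prod Q_j$. The two-constants theorem in each variable gives $z^1\in\prod Q_j$ with $\log|F(z^1)|\geq-e^{CR}D$. Apply Cartan's lemma on each segment from $z^1$ to the boundary of $\prod Q_j$. Given the segment, the relative position of $\zeta$ on it has a density bounded by the dimension $(d+m)J$. The claim follows.
\end{proof}

\subsection{The rank of the linearized field}

Let $T_N(z)$ be the matrix obtained by summing the rows of $T(z)$ over residue classes modulo $N$. Its column space $V_z$ lies in $\R^{(\Z/N\Z)^m}$. Since $\cZ^k$ is connected and $T_N$ is analytic, the matrix $(T_N(z_1),\dots,T_N(z_k))$ has the same rank $d_k$ for almost all $(z_1,\dots,z_k)$, and this is its maximal rank. The same is true after deleting any set of rows.

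\begin{Lemma}\label{lem:rank}
Assume (K2) and (K3). There are integers $k_N=(1-o(1))N^m/r$ such that the following holds for large $N$.
\begin{enumerate}[(i)]
\item If any $v$ rows are deleted and $k+v\leq k_N$, the generic rank with $k$ points is $rk$.
\item Under (K4), $d_k=N^m$ for some $k=(1+o(1))N^m/r$.
\end{enumerate}
\end{Lemma}
\begin{proof}
The increments $e_k=d_k-d_{k-1}$ are non-increasing, by submodularity of the rank. By (K3), $e_1=r$ for large $N$, because a non-zero minor of $T(z)$ is a limit of minors of $T_N(z)$. Let $k_N$ be the last index with $e_k=r$. Among the next $r+1$ indices there are two consecutive ones with $e_k=e_{k+1}<r$. Fix this $k$.

For generic points, the space $V_z\cap(V_{z_1}+\dots+V_{z_{k-1}})$ has dimension $r-e_k>0$. It is contained in $V_z\cap(V_{z_1}+\dots+V_{z_k})$, which has the same dimension. So these spaces coincide. By symmetry, the first space does not change when one $z_j$ is replaced by a new generic point. Replacing the points one after another shows that, for almost every $z$, it is almost everywhere independent of $(z_1,\dots,z_{k-1})$. Hence the subspace
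$$
\mathcal V=\{y:\ y\in V_{z_1}+\dots+V_{z_{k-1}}\text{ for almost all }(z_1,\dots,z_{k-1})\}
$$
meets almost every $V_z$ non-trivially. It is invariant under translations of $(\Z/N\Z)^m$, and $\dim\mathcal V\leq d_{k-1}$.

Thus $\mathcal V$ contains all translates of the periodization of some $T(z)a$, where $\norm a=1$ and $z$ lies in a fixed compact neighborhood on which $T$ is injective. The span of these translates has dimension equal to the number of points of the grid $(2\pi/N)\Z^m$, modulo $2\pi$, at which the Fourier series of $T(z)a$ is non-zero. These Fourier series form a compact family of non-zero real analytic functions. Each of them has a zero set of measure zero. By compactness, the proportion of grid points at which one of them vanishes tends to zero uniformly. Therefore $d_{k-1}\geq(1-o(1))N^m$. Since $k\leq k_N+r$ and $rk_N\leq N^m$, we obtain $k_N=(1-o(1))N^m/r$.

For (i), the increments after deleting the rows are still non-increasing integers, bounded by $r$. If the rank with $k$ points were less than $rk$, the rank with $k+v$ points would be at most $r(k+v)-v-1$. But it is at least $d_{k+v}-v=r(k+v)-v$.

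For (ii), condition (K4) applied to periodic sequences shows that the spaces $V_z$ span $\R^{(\Z/N\Z)^m}$. Hence $e_{k+1}\geq1$ as long as $d_k<N^m$, and $o(N^m)$ points beyond $k_N$ suffice.
\end{proof}

We now pass from this algebraic statement to a bound for the random configuration. Let $\omega'$ be a process of movable jumps with $\lambda'$ points per cell. Let $N$ be a power of two, and let $z_1,\dots,z_K\in\cZ$ be \emph{reference points} with positions in $[0,N)^m$ and $K<\lambda'N^m$. Suppose that $(T_N(z_1),\dots,T_N(z_K))$ has a non-singular $q\times q$ submatrix, with row set $\mathcal R\subset(\Z/N\Z)^m$.

\begin{Proposition}\label{prop:singular}
Fix $\tau\in\{0\}\cup\{-\kappa,\kappa\}^m$. Let $w$ be a large power of two, and let $Z$ be a translate of $\{0,\dots,w-1\}^m$ by an element of $w\Z^m$. One can select, using only the labels, at most $w^m$ columns of the matrices $T(z)$ of jumps in $\omega'$, with cells $t\in Z$ at distance at least $w^{3/5}$ from $Z^c$, such that the following holds. With probability at least $1-2\exp(-w^{1/50})$, the matrix $M_Z$ formed by the entries
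$$
e^{\tau\cdot(n-t)}T(z)_n,\qquad n\in Z,\quad n\bmod N\in\mathcal R,
$$
of these columns has at least $q(w/N)^m-Cw^{m-2/5}$ singular values larger than $e^{-\sqrt w}$.
\end{Proposition}
\begin{proof}
Take $Z=\{0,\dots,w-1\}^m$. For $\xi\in\mathbb C^m$ with $\norm{\operatorname{Re}\xi}_\infty<2\kappa$, let $T_{w,\xi}(z)$ be the periodization modulo $w$ of $(e^{\xi\cdot(n-s)}T(z)_n)_n$. Let $\mathcal D(\xi)$ be the given minor, computed with $T_{N,\xi}$. It is holomorphic and $\mathcal D(0)\neq0$. Hence $\theta\mapsto\mathcal D(\tau+i\theta)$ is real analytic and not identically zero, so the logarithm of its modulus is locally integrable.

Repeat the reference points, together with the selected rows and columns, periodically over $Z$. With $T_{w,\xi}$ this gives a block circulant square matrix of size $q(w/N)^m$. By the discrete Fourier transform, its determinant has modulus
$$
\prod_{j\in\{0,\dots,w/N-1\}^m}|\mathcal D(\xi+2\pi ij/w)|.
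$$
Averaging the logarithm over $\xi=\tau+i\theta$, $\theta\in[0,2\pi/w)^m$, we find $\theta$ for which this product is at least $e^{-Cw^m}$. Fix this $\xi$, and regard the determinant as a holomorphic function $F$ of the $K(w/N)^m$ points. The columns have bounded norms, so $|F|\leq e^{Cw^m}$ by Hadamard's inequality.

Divide $Z$ into blocks whose side $R$ is a power of two with $R\asymp(\log w)^{3/4}$. Call a block deficient if it has fewer jumps of $\omega'$ than reference points. Since $K<\lambda'N^m$ and $m\geq2$, this has probability at most $e^{-cR^m}\leq1/w$. The blocks are independent. Thus, except with probability $e^{-w}$, at most $w^{m-1/2}$ blocks are deficient. In each other block, assign distinct jumps to the reference points. In the deficient blocks, use auxiliary independent points, uniform on label cubes in that block.

Apply Lemma~\ref{lem:cartan} given the labels, with $u=\exp(-w^{1/50})$. As $e^{CR}=w^{o(1)}$, we get $\log|F|\geq-w^{m+1/20}$ at the assigned points, except with probability $u$. All singular values are at most $w^C$. Therefore at most $w^{m-2/5}$ of them are smaller than $e^{-\sqrt w/2}$.

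Delete the columns of the auxiliary points and of the jumps within distance $w^{3/5}$ of $Z^c$. There are at most $Cw^{m-2/5}$ such columns, and each deletion lowers the number of large singular values by at most one. In the remaining columns, periodization changes the entries by at most $Ce^{-\kappa w^{3/5}}$. Apart from this error, the matrix differs from $M_Z$ by unimodular row factors, and by column factors whose moduli are bounded above and below. This proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:above}}\label{sec:above}

Split a process of movable jumps into independent processes $\omega'$ and $\omega''$, with $\lambda'>1/r$ and $\lambda''>0$ points per cell. By Lemma~\ref{lem:rank}(ii), Proposition~\ref{prop:singular} applies to $\omega'$ with $q=N^m$. Let $\mathsf T$ be the derivative of $(X_n)_n$ with respect to the parameters of all movable jumps. We first show that a single observation can be changed almost without affecting the others.

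\begin{Proposition}\label{prop:local}
There is $b_0>0$ such that the following holds with probability at least $1-\exp(-L^{b_0})$, for every large power of two $L$. Some vector $u$, indexed by the parameters of the movable jumps with cells in $B_L=\{-L,\dots,L-1\}^m$, satisfies
$$
\sum_i|u_i|\leq e^L,\qquad\sum_{n\in\Z^m}e^{\kappa|n|/2}\,\big|(\mathsf Tu)_n-1_{\{n=0\}}\big|\leq\frac14.
$$
\end{Proposition}
\begin{proof}
For a jump with cell $t\in B_L$, the \emph{weighted columns} are the columns of $(e^{\kappa(|n|-|t|)}T(z)_n)_{n\in B_L}$. Their norms are bounded. We show that, with the stated probability, at most $L^{m+1}$ weighted columns form a matrix $\widehat T$ with
\begin{equation}\label{eq:smin}
\norm{\widehat T^*y}\geq e^{-\sqrt L}\norm y,\qquad y\in\R^{B_L}.
\end{equation}
Let $w\asymp L^{1/(4K_0)}$ be a power of two, and partition $B_L$ into cubes $Z$ of side $w$. On each cube, $\kappa|n|=\tau\cdot n$ for some $\tau\in\{-\kappa,\kappa\}^m$.

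\emph{Step 1: nearly null spaces are spread out.} Suppose that the conclusion of Proposition~\ref{prop:singular} holds in every cube, and let $\widehat T_0$ consist of the selected weighted columns. Let $E$ be any subspace on which $\norm{\widehat T_0^*y}\leq e^{-w}\norm y$, and let $\Pi_E$ be the orthogonal projection onto it.

The columns selected in $Z$ have norm at most $Ce^{-\kappa w^{3/5}}$ outside $Z$. Hence the restriction $y_Z$ of a unit vector $y\in E$ satisfies $\norm{M_Z^*y_Z}\leq e^{-cw^{3/5}}$. So $y_Z$ is within $e^{\sqrt w-cw^{3/5}}$ of a fixed subspace of dimension at most $Cw^{m-2/5}$. Summing over an orthonormal basis of $E$ gives
\begin{equation}\label{eq:trace}
\sum_{n\in Z}\Pi_E(n,n)\leq Cw^{m-2/5}\qquad\text{for every cube }Z.
\end{equation}

\emph{Step 2: the effect of one new jump.} Suppose $\dim E=k\geq1$. Since $\Pi_E$ has trace $k$, \eqref{eq:trace} shows that at least $ckw^{2/5-m}$ cubes contain a site $n$ with $\Pi_E(n,n)\geq1/(2\#B_L)$. For such a cube there is a unit vector $y\in E$ with $|y_n|\geq(2\#B_L)^{-1/2}$. Extend $y$ by zero. For any $t$ in that cube, the sequence
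$$y'_j=e^{\kappa(|t+j|-|t|)}y_{t+j}$$
satisfies the assumptions of (K4) with $Cw$ in place of $w$. Apply Lemma~\ref{lem:cartan} with $J=1$ and $u=1/2$ to a suitable partial derivative of $\langle y',g\rangle$. With probability at least $1/2$, a new movable jump in the cell $t$ has a weighted column $v$ with
$$
\norm{\Pi_Ev}\geq|\langle y,v\rangle|\geq\sigma:=\exp(-Cw^{K_0}).
$$
If the cell of the new jump is uniform on $B_L$, it therefore has a column with $\norm{\Pi_Ev}\geq\sigma$ with probability at least $ckw^{2/5}L^{-m}$.

\emph{Step 3: halving the dimension.} Except with probability $e^{-cL^m}$, the process $\omega''$ has at least $cL^m$ jumps in $B_L$. Given their number, they are independent, with uniform cells. Divide them into $\lceil\log_2\#B_L\rceil+1$ rounds of at least $cL^m/\log L$ jumps each.

At the start of round $j$ we have a matrix $\widehat T_j$, containing the columns of $\widehat T_0$, and a level $\delta_j\leq\delta_0=e^{-w}$. Let $E_j$ be the spectral subspace of $\widehat T_j\widehat T_j^*$ for $[0,\delta_j^2)$, and $k_j=\dim E_j$. Start with $E=E_j$ and inspect the jumps of the round in turn. Whenever a jump has a column $v$ with $\norm{\Pi_Ev}\geq\sigma$, keep one such column and replace $E$ by $E\cap v^\perp$. By Step 2, each inspection multiplies the expected dimension by at most $1-cw^{2/5}L^{-m}$. So the round ends with $E=\{0\}$, except with probability $CL^m\exp(-cw^{2/5}/\log L)$.

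In that case the kept columns form a matrix $V$ with $k_j$ columns and $\norm V\leq L^m$. By the Gram--Schmidt procedure, the product of the singular values of $\Pi_{E_j}V$ is at least $\sigma^{k_j}$. Hence $\norm{V^*y}\geq\sigma'\norm y$ on a subspace $E'\subset E_j$ of dimension at least $k_j/2$, where $\sigma'=\sigma^2L^{-m}$. For $y=y'+y''\in E'\oplus E_j^\perp$ we have
$$
\norm{\widehat T_j^*y}\geq\delta_j\norm{y''},\qquad\norm{V^*y}\geq\sigma'\norm{y'}-L^m\norm{y''}.
$$
Put $\widehat T_{j+1}=(\widehat T_j,V)$ and $\delta_{j+1}=\delta_j\sigma'/(3L^m)$. Then $\norm{\widehat T_{j+1}^*y}\geq\delta_{j+1}\norm y$ on $E'\oplus E_j^\perp$, so $k_{j+1}\leq k_j/2$.

After the last round the dimension is zero, and the level is at least $\exp(-Cw^{K_0}\log L)\geq e^{-\sqrt L}$. This proves \eqref{eq:smin}. The exceptional probabilities add up to at most $\exp(-L^{b_0})$ for some $b_0>0$.

\emph{Step 4: removing the weights.} By \eqref{eq:smin}, there is $\hat u$ with $(\widehat T\hat u)_n=1_{\{n=0\}}$ on $B_L$ and $\norm{\hat u}\leq e^{\sqrt L}$. Multiply each coordinate by $e^{-\kappa|t|}$, where $t$ is its cell, and by the bounded factor relating $T$ to $\mathsf T$. The resulting vector $u$ has $\sum|u_i|\leq L^Ce^{\sqrt L}$ and satisfies $(\mathsf Tu)_n=1_{\{n=0\}}$ on $B_L$. Moreover, $|(\mathsf Tu)_n|\leq L^Ce^{\sqrt L}e^{-\kappa|n|}$ for every $n$. Summing over $n\notin B_L$ completes the proof.
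\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
It suffices to consider finite $\Gamma,\Gamma'$, since $\beta$ is the supremum of its values on finite subsets. Let $b>0$ be small in terms of $b_0$, and put
$$
\rho(n)=\dist(n,\Gamma)+\dist(n,\Gamma'),\qquad\Theta=\sum_n\exp(-\rho(n)^b).
$$
The function $\rho$ is $2$-Lipschitz. By enlarging $C$ in \eqref{eq:main}, we may assume that $\Theta\leq1$ and that $\min\rho$ is large.

\emph{Step 1: an independent approximation.} Let $Y^t=\int_{S\times(t+[0,1)^m)}g(z)\Lambda(dz)$, so that $X=\sum_tY^t$. We have $E|Y_n^t|\leq Ce^{-4\kappa|n-t|}$ by (L) and (K1), using second moments for the Gaussian part and the small jumps. Assign the cell $t$ to $\Gamma$ if $\dist(t,\Gamma)\leq\dist(t,\Gamma')$, and to $\Gamma'$ otherwise. For $n\in\Gamma\cup\Gamma'$, let $\Psi_n$ be the sum of $Y_n^t$ over the cells assigned to the set that does not contain $n$. For these cells,
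\begin{equation}\label{eq:far}
|n-t|\geq\tfrac12\max(\rho(n),\rho(t)).
\end{equation}
Put $\Phi=X_{\Gamma\cup\Gamma'}$. The restrictions of $\Phi-\Psi$ to $\Gamma$ and $\Gamma'$ are independent. Hence $\beta(\Gamma,\Gamma')$ is at most three times the total variation distance between the laws of $\Phi$ and $\Phi-\Psi$.

\emph{Step 2: conditioning.} Let $L_n$ be the largest power of two not exceeding $\rho(n)^{1/4}$. Let $\mathcal E$ be the event that
\begin{enumerate}[(i)]
\item the conclusion of Proposition~\ref{prop:local}, translated to $n$, holds with $L=L_n$ for every $n\in\Gamma\cup\Gamma'$,
\item $|Y_n^t|\leq e^{-2\kappa|n-t|}$ whenever $|n-t|\geq\rho(t)/2$,
\item each cell $t$ contains at most $\rho(t)$ movable jumps.
\end{enumerate}
A union bound gives $P(\mathcal E^c)\leq C\Theta$.

Consider the movable jumps with cells in $\bigcup_{n\in\Gamma\cup\Gamma'}(n+B_{L_n})$, and let $\zeta$ be the vector of their parameters. Subdivide the label box of each such jump into congruent boxes with sides between $\frac12e^{-\sqrt{\rho(t)}}$ and $e^{-\sqrt{\rho(t)}}$. Let $\mathcal G$ be generated by the labels, the small boxes containing these jumps, the other movable jumps and the rest of $\Lambda$. Given $\mathcal G$, the vector $\zeta$ is uniform on a box with sides $\varepsilon_i$, and $\Phi,\Psi$ are smooth functions of $\zeta$.

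Outside an event of probability at most $P(\mathcal E^c)$, we have $P(\mathcal E\mid\mathcal G)>0$. The box then contains a point $\zeta^*$ at which $\mathcal E$ holds. Fix such a box and such a point. Let $u^{(n)}$ be the vectors from (i) at $\zeta^*$, and let $U$ be the constant matrix with these columns. If $u^{(n)}$ involves a jump in the cell $t$, then $|t-n|\leq mL_n$ and $\rho(n)/2\leq\rho(t)\leq2\rho(n)$.

\emph{Step 3: a right inverse on the whole box.} On $\R^{\Gamma\cup\Gamma'}$ use the norm $\norm y_*=\sum_nW(n)|y_n|$, where $W(n)=e^{\kappa\rho(n)/8}$. Note that $W(n')/W(n)\leq e^{\kappa|n-n'|/4}$. For parameters $i,j$ of a jump in the cell $t$, the decay of $g$ and \eqref{eq:far} give
\begin{equation}\label{eq:der}
\norm{\partial_i\partial_j\Phi}_*\leq CW(t),\qquad\norm{\partial_i\Psi}_*+\norm{\partial_i\partial_j\Psi}_*\leq Ce^{-\kappa\rho(t)/2}.
\end{equation}
Mixed derivatives for different jumps vanish. By (ii) and \eqref{eq:far}, $|\Psi_n(\zeta^*)|\leq Ce^{-\kappa\rho(n)/2}$. Together with (iii) and \eqref{eq:der}, this gives $\norm\Psi_*\leq C\Theta\leq C$ on the whole box.

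For $a\in[0,1]$, put $\Phi_a=\Phi-a\Psi$ and $M=(D\Phi_a)U$. By (i) and \eqref{eq:der}, the norm of the $n$-th column of $M-I$, divided by $W(n)$, is at most
$$
\tfrac14+e^{CL_n}\big(e^{-\sqrt{\rho(n)/2}}+e^{-\kappa\rho(n)/4}\big)\leq\tfrac12.
$$
Thus $\norm{M^{-1}}_*\leq2$. In the same way, $\norm{\partial_iM}_*\leq\exp(C\rho(t)^{1/4})\leq C/\varepsilon_i$ if $i$ belongs to a jump in the cell $t$. Consequently $y=M^{-1}\Psi$ satisfies
$$
|y_n|\leq C/W(n),\qquad|\partial_iy_n|\leq C/(\varepsilon_iW(n)).
$$
The vector field $V=Uy$ solves $(D\Phi_a)V=\Psi$. With suprema taken over the box,
\begin{equation}\label{eq:div}
\sum_i\Big(\sup|\partial_iV_i|+\frac2{\varepsilon_i}\sup|V_i|\Big)\leq C\sum_n\frac{\exp(L_n+\sqrt{2\rho(n)})}{W(n)}\leq C\Theta.
\end{equation}

\emph{Step 4: integration by parts.} For a smooth function $\psi$ with $|\psi|\leq1$,
$$
\frac d{da}E[\psi(\Phi_a)\mid\mathcal G]=-\sum_iE[V_i\,\partial_i(\psi\circ\Phi_a)\mid\mathcal G].
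$$
Integrate the $i$-th term by parts in $\zeta_i$, keeping the two boundary terms. The modulus of the result is bounded by the left side of \eqref{eq:div}. Integrating over $a$ and taking expectations bounds the total variation distance in Step 1 by $C\Theta$. This proves \eqref{eq:main}.

Finally, if $\#\Gamma\leq v$ and $\dist(\Gamma,\Gamma')\geq h$, then $\rho(n)\geq\max(h,\dist(n,\Gamma))$. Hence $\Theta\leq Cv\exp(-h^b/2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below}}\label{sec:below}

Here $X$ is a constant plus the sum of $xg(z)$ over all jumps. The analytic function $g(\cdot)_0$ on $\cZ$ is not constant, by (K1) and (K3), so its gradient is non-zero almost everywhere. Conditioning on the cell and size of one jump, and on all other jumps, shows that $X_0$ has an absolutely continuous law.

Fix $h$. Choose a power of two $p>2h+1$ with $\lambda+((2h+1)/p)^m<1/r$, and let
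$$
\mathcal H=\{n:\norm n_\infty\leq h\}+p\Z^m.
$$
We show that deleting the observations in $\mathcal H$ loses no information to first order. Let $w\to\infty$ along powers of two. Put $Z=\{0,\dots,w-1\}^m$, $\ell=w^{3/4}$ and $\delta=e^{-\ell}$. We write $[y]=\lfloor y/\delta\rfloor$, coordinatewise, and $H$ for Shannon entropy.

\emph{Step 1: an upper bound.} We claim that
\begin{equation}\label{eq:upper}
H([X_Z])\leq(r\lambda+o(1))w^m\ell.
\end{equation}
Record, with precision $\delta$, the size, position and parameter $A$ of each jump within distance $C\ell$ of $Z$. This involves $(1+o(1))w^m$ cells. The position within the cell and the parameter $A$ have entropy at most $(d+m)\ell+C$. The size has entropy at most $\ell+C$, because it has a finite mean. If $\nu$ is atomic, the size has entropy $o(\ell)$, as one sees by separating a finite set that carries almost all of the mass. The record thus has entropy at most $(r\lambda+o(1))w^m\ell$.

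By (K1), the record determines approximations $\widehat X_n$ with $E|X_n-\widehat X_n|\leq C\delta$ for $n\in Z$. Each integer $[X_n]-[\widehat X_n]$ has a bounded first moment, and hence bounded entropy. This proves \eqref{eq:upper}.

\emph{Step 2: a lower bound.} We claim that
\begin{equation}\label{eq:lower}
H([X_{Z\setminus\mathcal H}])\geq(r\lambda-o(1))w^m\ell.
\end{equation}
Take $0<\lambda_1<\lambda'<\lambda$, and movable jumps with $\lambda'$ points per cell. For a large power of two $N$, Lemma~\ref{lem:rank}(i) gives $K=\lceil\lambda_1N^m\rceil<\lambda'N^m$ reference points and a non-singular submatrix of size $rK$ whose rows avoid $\mathcal H$. Apply Proposition~\ref{prop:singular} with $\tau=0$.

Let $\zeta\in\R^J$, $J\leq Cw^m$, collect the parameters of the selected jumps, and write $X_{Z\setminus\mathcal H}=\Phi(\zeta)$. With probability tending to one, $D\Phi(\zeta)$ has at least $k=(r\lambda_1-o(1))w^m$ singular values larger than $ce^{-\sqrt w}$. Subdivide the label boxes into congruent boxes with sides between $\eta/2$ and $\eta=e^{-2\sqrt w}$. Condition on the labels, the small box containing $\zeta$ and all other jumps. With probability tending to one, this box contains a point $\zeta^*$ with the above property. Let $E\subset\R^J$ be spanned by the first $k$ right singular vectors of $D\Phi(\zeta^*)$.

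On the box, $\norm{D\Phi-D\Phi(\zeta^*)}\leq w^C\eta$. Hence $\norm{\Phi(\zeta)-\Phi(\zeta')}\geq ce^{-\sqrt w}\norm{\zeta-\zeta'}$ for points of the box with $\zeta-\zeta'\in E$. A level set of $[\Phi]$ therefore meets each translate of $E$ in a set of diameter at most $\delta e^{2\sqrt w}$. Its projection onto $E^\perp$ has diameter at most $w^C\eta$. By Fubini's theorem, its conditional probability is at most
$$
(\delta e^{2\sqrt w})^k(w^C\eta)^{J-k}(\eta/2)^{-J}\leq\exp\big(-k\ell+o(w^m\ell)\big).
$$
Since conditioning reduces entropy, we obtain \eqref{eq:lower} with $\lambda_1$ in place of $\lambda$. Now let $\lambda_1\uparrow\lambda$, keeping $p$ fixed.

\emph{Step 3: conclusion.} Let $\mathcal F_h=\sigma(X_n:\norm n_\infty>h)$. Each of the $(w/p)^m$ points of $Z\cap p\Z^m$ is at distance more than $h$, in the maximum norm, from the other such points and from $Z\setminus\mathcal H$. The chain rule and stationarity give
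$$
H([X_Z])\geq H([X_{Z\setminus\mathcal H}])+(w/p)^mH([X_0]\mid\mathcal F_h).
$$
By \eqref{eq:upper} and \eqref{eq:lower}, $H([X_0]\mid\mathcal F_h)=o(\ell)$.

Let $\mu$ be the conditional law of $X_0$ given $\mathcal F_h$, and let $\mu^{ac}$ be its absolutely continuous part. By Lebesgue's differentiation theorem, $-\ell^{-1}\log\mu\{y:[y]=[x]\}\to1$ for $\mu^{ac}$-almost every $x$. Fatou's lemma yields
$$
E[\mu^{ac}(\R)]\leq\liminf\ell^{-1}H([X_0]\mid\mathcal F_h)=0.
$$
So $\mu$ is almost surely singular with respect to Lebesgue measure, and hence with respect to the law of $X_0$. The corresponding coefficient $\beta$ equals one. \qed

\subsection{Proof of Proposition \ref{prop:examples}}\label{sec:examples}

The three families are closed under dilations, so we take $\Delta=1$. Each $\varphi$ is holomorphic in a sector around $(0,\infty)$, decays exponentially there, and is Lipschitz on $[0,1]$. With Cauchy's estimates, this gives (K1) and (K2) for small $\kappa$. Put $s_0=(\frac12,\dots,\frac12)$ and $x_n=n-s_0$.

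\emph{Condition (K3).} At $s_0$, the reflection $n_i\mapsto1-n_i$ changes the sign of $\partial_{s_i}g$, and fixes $g$ and its other first derivatives. It therefore suffices to show that no non-trivial combination $c_0\varphi(u)+c_1u\varphi'(u)$ vanishes at all radii $\norm{x_n}$. In cases (b) and (c), this holds because $\varphi>0$ and $u\varphi'(u)/\varphi(u)\to-\infty$. In case (a), the combination is a non-zero entire function of exponential type, so it has $O(R)$ zeros in $[0,R]$. But the points $n=(i,j,0,\dots,0)$ with $1\leq j\leq\sqrt i$ give at least $cR^{3/2}$ distinct radii in $[0,R]$.

\emph{Condition (K4).} It is enough to use one value of $A$, so we may take $d=0$. Let $\mathcal U$ be the closed ball of radius $1/4$ around $s_0$. Let $y$ be as in (K4), with $|n_0|\leq w$ and $|y_{n_0}|\geq e^{-w}$. Put $F(s)=\langle y,g(s)\rangle$ and $\epsilon=\sup_{\mathcal U}\norm{\nabla F}$. We may assume $\epsilon\leq1$. The two-constants theorem, applied in each variable, gives
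\begin{equation}\label{eq:small}
\norm{\nabla F}\leq C\epsilon^\theta
\end{equation}
on a fixed complex neighborhood of $s_0$, with $C$ and $\theta>0$ independent of $y$.

In case (c), $F$ is entire and \eqref{eq:small} holds on any fixed compact subset of $\mathbb C^m$. Write $F(s)=e^{-as\cdot s}G(s)$, where $G(s)=\sum_ny_ne^{-a\norm n^2+2an\cdot s}$ has period $i\pi/a$ in each variable. The function $e^{as\cdot s}\partial_1F=\partial_1G-2as_1G$ changes by $-2\pi iG(s)$ when $s_1$ increases by $i\pi/a$. Hence $|G|\leq C\epsilon^\theta$ on $i\R^m$. Taking Fourier coefficients gives $|y_{n_0}|e^{-a\norm{n_0}^2}\leq C\epsilon^\theta$, which proves (K4).

In cases (a) and (b) we use the singularity at the origin. Put $k(u)=\varphi(\sqrt u)$. Up to a constant factor,
\begin{equation}\label{eq:series}
k(u)=\sum_{l\geq0}a_lu^l+\chi(u)\sum_{l\geq0}b_lu^l,\qquad b_0=1,\quad|a_l|+|b_l|\leq C^{l+1}/(2l)!,
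\end{equation}
where $\chi(u)=u^p$ with $p>0$ not an integer, or $\chi(u)=u^p\log u$ with $p\in\N$. In case (b), this is the usual series for $K_p$. In case (a), split $\varphi$ into its even and odd parts. The odd part is non-zero, because all exponents lie in an open half-plane. For $j>p$ we have $\chi^{(j)}(u)=\gamma_ju^{p-j}$, and $|\gamma_j|\geq j!\,j^{-C}$ for large $j$. Put
$$
\phi_j(u)=u^{j-p}k^{(j)}(u)/\gamma_j,\qquad u_n=\norm{x_n}^2\geq\tfrac12.
$$
Cauchy's estimate in the sector gives $|u^p\phi_j(u)|\leq C_1^je^{-c\sqrt u}$ for $u\geq1/2$ and large $j$.

\emph{Step 1: power sums.} Let $e,e'\in\R^m$ be orthonormal, and put $\xi=e+ie'$ and $v_n=\xi\cdot x_n/u_n$. Then $|v_n|\leq1/\norm{x_n}\leq2$. Since $\xi\cdot\xi=0$,
$$
(\xi\cdot\nabla)^jF(s_0)=\sum_ny_n(-2\xi\cdot x_n)^jk^{(j)}(u_n).
$$
By \eqref{eq:small} and Cauchy's estimate, for large $j$,
\begin{equation}\label{eq:power}
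\Big|\sum_ny_nu_n^p\,v_n^j\,\phi_j(u_n)\Big|\leq C^j\epsilon^\theta.
\end{equation}
Let $W=\lceil C_2w\rceil$, $\mathcal N=\{n:\norm{x_n}\leq W\}$ and $q=\#\mathcal N\leq CW^m$. The points $x_n/u_n$, $n\in\mathcal N$, have mutual distances at least $W^{-2}$. For a uniformly distributed unit vector $e$ and $x\neq0$, we have $P(|e\cdot x|\leq\eta\norm x)\leq C\eta$. By a union bound we can choose $e$ so that
$$
|v_{n_0}|\geq c/w,\qquad|v_n-v_{n'}|\geq W^{-C}\quad\text{for distinct }n,n'\in\mathcal N,
$$
with $c$ independent of $C_2$. Take $C_2$ so large that $n_0\in\mathcal N$ and $C_1/W\leq|v_{n_0}|/2$. If $\kappa$ is small, the terms with $n\notin\mathcal N$ contribute at most $C(|v_{n_0}|/2)^j$ to the sum in \eqref{eq:power}.

\emph{Step 2: rational approximation in $j$.} Put $J=4W^{10m}$. Truncate both series in \eqref{eq:series} at $l=J/4$. For $1/2\leq u\leq W^2$, the remainder is at most $W^C(CW/J)^{J/2}$ on the disc of radius $u/2$ around $u$. Differentiate the truncated series exactly, and the remainder by Cauchy's estimate. For $J\leq j\leq3J$ and either form of $\chi$, we obtain
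\begin{equation}\label{eq:rational}
\phi_j(u)=\mathcal P(u,j)+O(J^{-J/5}),\qquad\mathcal P(u,j)=\sum_{l\leq J/4}b_lu^l\prod_{i=1}^l\frac{p+i}{p+i-j}.
\end{equation}
For complex $|j|\geq J/2$, the function $\mathcal P(u,\cdot)$ is holomorphic and bounded by $2$, and $\mathcal P(u,\infty)=1$. Therefore
$$
\mathcal D(\zeta)=\det\big(v_n^i\,\mathcal P(u_n,J/\zeta+i)\big)_{0\leq i<q,\ n\in\mathcal N}
$$
is holomorphic for $|\zeta|\leq3/2$. With $B=Cq^2\log W$ we have $|\mathcal D|\leq e^B$ there. Also $|\mathcal D(0)|\geq e^{-B}$, since $\mathcal D(0)$ is a Vandermonde determinant.

By Jensen's formula, $\mathcal D$ has at most $CB<J$ zeros in $|\zeta|\leq5/4$. The points $J/j$, $J\leq j\leq2J$, are at least $1/(4J)$ apart. So one of them is at distance at least $1/(8J)$ from all zeros. Dividing out the zeros by Blaschke factors and using Harnack's inequality gives $|\mathcal D(J/j)|\geq\exp(-CB\log J)$ for this $j$.

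\emph{Step 3: isolating $y_{n_0}$.} We have $B\log J=o(J)$. By Cramer's rule and \eqref{eq:rational}, the matrix $(v_n^i\phi_{j+i}(u_n))_{i,n}$ is invertible, with an inverse of norm at most $e^{o(J)}$. Apply the inverse to the estimates \eqref{eq:power} of orders $j,\dots,j+q-1$, regarding $y_nu_n^pv_n^j$, $n\in\mathcal N$, as the unknowns. This gives
$$
|y_{n_0}|\,u_{n_0}^p|v_{n_0}|^j\leq e^{o(J)}\big(C^J\epsilon^\theta+2^{-j}|v_{n_0}|^j\big).
$$
As $|y_{n_0}|\geq e^{-w}$ and $w=o(J)$, the second term on the right can be absorbed into the left side. Hence $\epsilon\geq\exp(-CJ\log w)$, which proves (K4) with $K_0=10m+1$. \qed

\end{document}
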